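# The terminal profile of minimal $L^q$-norm null controls for parabolic systems of one-dimensional type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the null control of minimal $L^q$ norm, $1<q<\infty$, near the final time $T$. We treat the boundary-controlled heat equation on an interval, and on a ball when the initial state contains finitely many spherical harmonics. For $T$ outside a closed, bounded, nowhere dense set, which depends on $q$ and on the nonzero initial state, the control is asymptotic to an explicit chirp. For a Dirichlet control at one end of $(0,L)$,
$$u(T-t)=t^{1/q}\Big[J\Big(K\sin\Big(\frac{L^2}{2t}+\frac\pi8+\frac{\pi}{4q}\Big)\Big)+O(t^\delta)\Big],\qquad J(\xi)=|\xi|^{\frac1{q-1}}\operatorname{sgn}\xi ,$$
and $|K|>0$ is determined by the derivative of the optimal cost with respect to $T$. At the exceptional times, $1/q$ is replaced in the envelope and in the phase by $(1+4m)/q$ for an integer $m\ge1$, unless the control vanishes to infinite order at $T$. We exclude this last possibility only for $q=2$.

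## 1 Introduction

Consider the heat equation
$$y_t=y_{xx}\ \text{ in }(0,T)\times(0,L),\qquad y(t,0)=u(t),\quad y(t,L)=0,\quad y(0)=y^0\ne0, \tag{1}$$
together with the minimization problem
$$V(T)=\min\Big\{\frac1q\int_0^T|u(t)|^q\,dt:\ y(T)=0\Big\},\qquad 1<q<\infty. \tag{2}$$
Throughout, $1/p+1/q=1$ and $J(\xi)=|\xi|^{p-2}\xi$, with $J(0)=0$.

Following Labbé and Trélat [7], Nguyen [10] studied semidiscrete approximations of (2) for abstract parabolic systems. There the exponent $2$ is replaced by a larger exponent $q$ in order to handle strongly unbounded control operators, such as the Dirichlet one. Duality gives $u(T-t)=J(\phi(t))$, where $\phi$ is the observation of an adjoint state, but this determines $u$ only implicitly. We ask what the choice of $q$ does to the control itself. Does raising $q$ tame its behaviour near $T$?

For $q=2$, the computations of [2, 3, 9] show strong oscillations near $T$. Micu and Zuazua [8] proved that, for a dense set of initial states, the adjoint datum belongs to no negative Sobolev space. The reachable space is also known precisely; see [6] and its references. These works do not give the shape of the optimal control, and we know of no pointwise asymptotic formula for it, even for $q=2$.

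We obtain such a formula for every $q\in(1,\infty)$ and every $T$ outside a nowhere dense set. The leading frequency does not depend on $q$. The envelope is $(T-t)^{1/q}$, so a larger $q$ damps the oscillations less. The data enter the leading term only through its amplitude. In particular, the control for (1) changes sign at times $T-t_n$ with
$$\frac{L^2}{2\pi t_n}=n-\frac18-\frac1{4q}+o(1).$$

The closest results that we know concern a different nonlinear extremal problem, namely point evaluation in $L^p$ Paley–Wiener spaces. Bondarenko, Ortega-Cerdà and Seip [1] found the asymptotics of the zeros of the extremal function, which also have a $p$-dependent shift. Ortega-Cerdà, Radchenko and Seip [11] derived a differential equation from the first variation of that problem. Our conservation law plays a comparable role, and is built like the Hopf differential of a harmonic map. We also use Blaschke products as in [4, 12], the saddle point method, and the classical Cauchy–Heine gluing argument. The nonlinearity is handled by comparison with periodic solutions, using the monotonicity of $J$.

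The paper is organized as follows. Section 2 reviews diagonal systems and real exponentials, and Section 3 treats duality. The main result is stated in Section 4 and proved in Section 5. Section 6 applies it to the heat equation with Dirichlet boundary control. One lemma is proved in the Appendix.

## 2 A short review on diagonal parabolic systems

Let $U=\mathbb R^d$ with the Euclidean norm. We consider the real system
$$\dot y_{j,n}=-\lambda_{j,n}y_{j,n}+\beta_{j,n}u_j(t),\qquad 1\le j\le d,\ n\ge1,\qquad y(0)=y^0\in\ell^2\setminus\{0\}, \tag{3}$$
under the following assumptions.

**(H1)** $0<\lambda_{j,1}<\lambda_{j,2}<\cdots$ and $\lambda_{j,n}=\frac{\pi^2}{L^2}(n-\alpha_j)^2+O(1)$, where $L>0$ and $\alpha_j<1$.

**(H2)** $\beta_{j,n}\neq0$, and $1/\beta_{j,n}$ grows at most polynomially in $n$.

The function $u$ is a null control in time $T$ exactly when $v(t)=u(T-t)$ satisfies
$$\int_0^Tv_j(t)e^{-\lambda_{j,n}t}dt=\mu_{j,n}(T):=-e^{-\lambda_{j,n}T}y^0_{j,n}/\beta_{j,n}\qquad\text{for all }j,n. \tag{4}$$

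**Lemma 1** (Fattorini and Russell [4, 5]). *Assume (H1). For all $\tau,\varepsilon>0$ there are $\theta_{j,n}\in L^\infty(0,\tau)$ such that $\int_0^\tau\theta_{j,n}e^{-\lambda_{j,l}t}dt=\delta_{nl}$ and $\|\theta_{j,n}\|_\infty\le C_{\tau,\varepsilon}e^{\varepsilon\lambda_{j,n}}$.*

The usual statement is in $L^2$. Convolving with the indicator of a short interval and renormalizing gives the one above.

Let $E$ be the closure in $L^p(0,T;\mathbb R^d)$ of the finite sums with components $\psi_j(t)=\sum_n\psi_{j,n}e^{-\lambda_{j,n}t}$. By Lemma 1, each $\psi\in E$ is given by such a series, with
$$|\psi_{j,n}|\le C_{\tau,\varepsilon}e^{\varepsilon\lambda_{j,n}}\|\psi\|_{L^p(0,\tau)}. \tag{5}$$
Thus $\psi$ is holomorphic for $\operatorname{Re}t>0$. Convergence in $E$ implies convergence in $L^1(0,\infty)$ and locally uniform convergence in this half-plane.

Conversely, a series that converges absolutely for all $t>0$ and belongs to $L^p(0,T)$ lies in $E$, since it is the limit of its translates $\psi(\cdot+\tau)$. In particular, $E$ does not depend on $T$.

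## 3 Duality

Define $V(T)$ by (2) for the system (3), and put
$$\ell_T(\psi)=\sum_{j,n}\psi_{j,n}\mu_{j,n}(T),\qquad \mathcal V(T,\psi)=\ell_T(\psi)-\frac1p\int_0^T|\psi|^pdt .$$
The series $\ell_T$ also converges absolutely on every derivative of an element of $E$. The first part of the next lemma is the classical duality used in [3, 10].

**Lemma 2.** *Assume (H1) and (H2). The functional $\mathcal V(T,\cdot)$ has a unique maximizer $\phi=\phi_T\neq0$ in $E$, and its maximum is $V(T)$. The unique optimal control is $u(T-t)=f(t):=J(\phi(t))$, and*
$$\int_0^Tf\cdot\psi\,dt=\ell_T(\psi)\qquad(\psi\in E). \tag{6}$$
*Moreover, $V$ is strictly decreasing and of class $C^1$, with*
$$V'(T)=\ell_T(\phi')-\tfrac1p|\phi(T)|^p. \tag{7}$$

*Proof.* By (5), $\ell_T$ is continuous on $E$, and it is nonzero. Reflexivity and strict convexity give a unique maximizer, whose Euler equation is (6). Hence $f$ solves (4). Every solution $v\in L^q$ of (4) satisfies $\int_0^T v\cdot\phi=\ell_T(\phi)$. Young's inequality gives $\frac1q\int_0^T|v|^q\ge\mathcal V(T,\phi)$, with equality only for $v=f$.

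Extending controls by zero shows that $V$ is nonincreasing. It is strictly decreasing because an optimal control cannot vanish on an interval.

As $T'\to T$, the functions $\phi_{T'}$ stay bounded in $L^p(0,T/2)$. By (5) and Fatou's lemma, every coefficientwise limit point maximizes $\mathcal V(T,\cdot)$, and so equals $\phi_T$. We also have
$$\mathcal V(T',\phi_T)-\mathcal V(T,\phi_T)\le V(T')-V(T)\le \mathcal V(T',\phi_{T'})-\mathcal V(T,\phi_{T'}).$$
Since $\partial_T\mathcal V(T,\psi)=\ell_T(\psi')-\frac1p|\psi(T)|^p$, this proves (7) and the continuity of $V'$. ∎

## 4 The main result

We add one assumption, which is void when $d=1$.

**(H3)** $\alpha_j-\alpha_1\in\frac12\mathbb Z$ for all $j$.

For an integer $m\ge0$ and $K\in\mathbb R^d$, set
$$\nu_m=\frac{1+4m}{q},\qquad w_{m,K}(x)=\Big(K_j\sin\Big(x+\pi\Big(\alpha_j+\frac18+\frac{\nu_m}4\Big)\Big)\Big)_{1\le j\le d}.$$

**Theorem 1.** *Assume (H1)–(H3). Let $1<q<\infty$ and $T>0$, and let $u$ be the null control of minimal $L^q$ norm for (3).*

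*(i) Exactly one of the following holds as $t\downarrow0$.*

- *(a) There are $m\ge0$, $K\ne0$ and $\delta>0$ such that*
$$u(T-t)=t^{\nu_m}\Big[J\Big(w_{m,K}\Big(\frac{L^2}{2t}\Big)\Big)+O(t^\delta)\Big]. \tag{8}$$
- *(b) $u(T-t)=O(t^N)$ for every $N$.*

*If $q=2$, then (a) always holds.*

*(ii) Case (a) holds with $m=0$ if and only if $V'(T)\ne0$. In that case*
$$V'(T)=-\frac{L^2}{16}\int_0^{2\pi}|w_{0,K}(x)|^p\,dx. \tag{9}$$

*(iii) In case (a), let $K_j\ne0$. The zeros of $u_j$ just before $T$ are all sign changes. They form a sequence $T-t_n$, indexed by all large integers $n$, with*
$$\frac{L^2}{2\pi t_n}=n-\alpha_j-\frac18-\frac{\nu_m}4+O(n^{-\delta}).$$

The next proposition shows that $m=0$ is the typical case.

**Proposition 1.** *Assume (H1) and (H2), and fix $y^0$ and $q$. The set $\{T>0:V'(T)=0\}$ is closed in $(0,\infty)$, bounded and nowhere dense. It is empty if $y^0$ is an eigenvector of the uncontrolled system.*

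**Remark 4.1.** In all cases, $u$ is continuous on $[0,T]$ and $u(T)=0$. When $m=0$, it has unbounded variation, since it alternates between values of size $n^{-1/q}$.

**Remark 4.2.** If $d=1$ and $m=0$, formula (9) determines $|K|$. The leading term of the control is then known, up to its sign, from the single number $V'(T)$.

## 5 Proof of the main results

### 5.1 Proof of the theorem

We use the variable $z=1/t$ and set $\sigma=L^2/2$, $R_0=4/T$. For a small angle $\vartheta_0\in(0,\pi/16)$, let
$$\Sigma=\{|z|\ge R_0,\ |\arg z|\le\vartheta_0\},\qquad \Sigma^+=\Sigma\cap\{\operatorname{Im}z\ge0\}.$$
We use the following conventions.

- An estimate holds *on rays* if it holds as $|z|\to\infty$, uniformly for $\arg z$ in compact subsets of $(0,\vartheta_0)$.
- An estimate holds *nontangentially* in an open sector if it holds at infinity in each closed subsector.
- $O_*(|z|^r)$ means $O(|z|^{r+\varepsilon})$ for every $\varepsilon>0$.
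- The dot product on $\mathbb C^d$ is bilinear.

All the linear information that we need is contained in the following lemma, proved in the Appendix.

**Lemma 3.** *We have $|\phi(t)|\le Ce^{C/|t|}$ for $|t|\le T$, $|\arg t|\le\pi/8$. If $\vartheta_0$ is small enough, the following also hold.*

*(i) There is a function $f_+$ such that $f_+(1/z)$ is continuous on $\Sigma^+$, holomorphic inside and $O(e^{C|z|})$, with $2\operatorname{Re}f_+=f$ on the real axis.*

*(ii) There are bounded holomorphic functions $g_j,h_j$ on $\{\operatorname{Re}s>0\}$, real on the real axis, with the following property. Put $\chi_j=\pi(\frac34-\alpha_j)$. If $g_j(s)=O(|s|^\rho)$ nontangentially, then on rays*
$$\phi_j(1/z)=\sqrt{\sigma/\pi}\;z^{3/2}e^{-i(\sigma z-\chi_j)}\big[g_j(-i\sigma z^2)+O(|z|^{2\rho-1/2})\big]. \tag{10}$$
*If $h_j(s)=O(|s|^\rho)$ nontangentially, then on rays*
$$f_{+,j}(1/z)=\sqrt{\sigma/\pi}\;z^{3/2}e^{i(\sigma z-\chi_j)}\big[h_j(-i\sigma z^2)+O(|z|^{2\rho-1/2})\big]. \tag{11}$$

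**Step 0. Normalization.** Fix $m\ge0$. Put $k=1+4m$ and
$$\Theta(z)=\sigma z+\theta,\qquad\theta=\pi\alpha_1-\frac{3\pi}8+\frac{\pi k}{4q},$$
$$X(z)=z^{k/p}\phi(1/z),\qquad Y_+(z)=z^{k/q}f_+(1/z),\qquad a=Xe^{i\Theta},\qquad b=Y_+e^{-i\Theta}.$$
On the real axis, $Y:=2\operatorname{Re}Y_+=J(X)$. By Lemma 3, the leading terms of $a$ and $b$ are
$$a_{0,j}=\sqrt{\sigma/\pi}\,z^{\frac32+\frac kp}e^{i(\theta+\chi_j)}g_j(-i\sigma z^2),\qquad b_{0,j}=\sqrt{\sigma/\pi}\,z^{\frac32+\frac kq}e^{-i(\theta+\chi_j)}h_j(-i\sigma z^2).$$
These are holomorphic and polynomially bounded in the quadrant $0<\arg z<\pi/2$.

We call the ray $\arg z=\pi/4$ the *diagonal*. We have $\theta+\chi_j=\pi(\alpha_1-\alpha_j)+\frac{3\pi}8+\frac{\pi k}{4q}$ and $k+3\in4\mathbb Z$. Hence, on the diagonal, $a_{0,j}$ and $b_{0,j}$ are real multiples of $e^{i\pi(\alpha_1-\alpha_j)}$ and of its conjugate, respectively. By (H3),
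$$a_0,\,b_0\in S\ \text{ on the diagonal},\qquad S:=\{c\in\mathbb C^d:\bar c=Qc\}, \tag{12}$$
where $Q$ is the diagonal matrix with entries $(-1)^{2(\alpha_j-\alpha_1)}$. Note that $c\cdot c'$ is real for $c,c'\in S$.

For $0<\vartheta<\vartheta_0$, let $\Gamma_\vartheta$ be the arc from $R_0$ to $R_0e^{i\vartheta}$, followed by the ray $\arg z=\vartheta$. Let $F$ be continuous on $\Sigma^+$, holomorphic inside, $O(e^{C|z|})$, and integrable on $\Gamma_\vartheta$. If $\operatorname{Re}F$ is nonnegative or integrable on the real axis, then
$$\int_{R_0}^\infty\operatorname{Re}F\,dx=\operatorname{Re}\int_{\Gamma_\vartheta}F\,dz. \tag{13}$$
To see this, apply Cauchy's theorem to $Fe^{-\varepsilon z^2}$ and let $\varepsilon\to0$.

Finally, we introduce the property
$$(P_\kappa)\qquad\int_{R_0}^\infty|X|^px^{-N-1}dx<\infty\quad\text{for all }N>\kappa .$$
For $m=0$, property $(P_2)$ holds because $\phi\in L^p(0,T)$.

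**Step 1. Growth away from the real axis.** *If $(P_\kappa)$ holds with $\kappa\ge0$, then nontangentially in the quadrant*
$$a_0=O_*(|z|^{\kappa/p}),\qquad b_0=O_*(|z|^{\kappa/q}), \tag{14}$$
*and on rays*
$$a-a_0=O_*(|z|^{\kappa/p-1/2}),\qquad b-b_0=O_*(|z|^{\kappa/q-1/2}). \tag{15}$$

Fix $\vartheta_1\in(0,\vartheta_0)$. By Lemma 3 with $\rho=0$, both $a$ and $b$ are polynomially bounded on $\Gamma_{\vartheta_1}$. Let $N>\kappa/p$ and put $\omega(\zeta)=\zeta^{-N}\exp(iM\log^2\zeta)$, so that $|\omega(\zeta)|=|\zeta|^{-N-2M\arg\zeta}$.

By Hölder's inequality, $a\omega/\zeta$ is integrable on $[R_0,\infty)$. It is integrable on $\Gamma_{\vartheta_1}$ if $M$ is large. Cauchy's formula, justified in the same way as (13), gives
$$a(z)\omega(z)=\frac1{2\pi i}\Big(\int_{R_0}^\infty-\int_{\Gamma_{\vartheta_1}}\Big)\frac{a(\zeta)\omega(\zeta)}{\zeta-z}\,d\zeta\qquad(0<\arg z<\vartheta_1).$$
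Hence $a=O(|z|^{N+2M\vartheta})$ on each ray $\arg z=\vartheta\in(0,\vartheta_1)$.

The same bound holds for $b$ when $N>\kappa/q$. Indeed, write the formula above for $b$. Add to it the analogous integral of $\overline{Y_+(\bar\zeta)}e^{-i\Theta}\omega/(\zeta-z)$ around the conjugate sector, which equals zero. The new integrand decays exponentially on the conjugate ray. On the real axis the two integrands add up to $Ye^{-i\Theta}\omega/(\zeta-z)$, and $|Y|^q=|X|^p$.

Now let $r$ be the infimum of the exponents $r'\ge\kappa/p$ for which $a_0=O(|z|^{r'})$ nontangentially. By (10), $a-a_0=O_*(|z|^{r-1/2})$ on rays. Thus, on the ray $\arg z=\vartheta$,
$$a_0=O_*\big(|z|^{\max(N+2M\vartheta,\;r-1/2)}\big).$$
By (12) and reflection, the same bound holds on the ray $\arg z=\pi/2-\vartheta$. By the Phragmén–Lindelöf principle it holds between the two rays.

Letting $\vartheta\downarrow0$ and then $N\downarrow\kappa/p$ gives $r\le\max(\kappa/p,r-1/2)$. Therefore $r=\kappa/p$. The argument for $b_0$ is identical, so (14) and (15) follow.

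**Step 2. A conservation law.** *If $(P_\kappa)$ holds for some $\kappa<4$, then $(P_0)$ holds.*

We may assume $\kappa\ge0$. Define
$$W=\frac i\sigma\Big(Y_+\cdot X'-\frac1p\,(Y_+\cdot X)'\Big).$$
The function $Z=\int_{R_0}^zY_+\cdot X'\,d\zeta-\frac1pY_+\cdot X$ is continuous on $\Sigma^+$. On the real axis,
$$2\operatorname{Re}Z=\int_{R_0}^xJ(X)\cdot X'\,dx'-\frac1p|X|^p$$
is constant. By Schwarz reflection, $W=iZ'/\sigma$ extends holomorphically to the interior of $\Sigma$. The extension is real on the real axis and has at most exponential growth in smaller sectors.

We have $Y_+\cdot X=a\cdot b$ and $Y_+\cdot X'=b\cdot(a'-i\sigma a)$. Step 1 and Cauchy's estimates therefore give, on rays,
$$W=a\cdot b+O_*(|z|^{\kappa-1})=a_0\cdot b_0+O_*(|z|^{\kappa-1/2}). \tag{16}$$
By the Phragmén–Lindelöf principle, $W=O_*(|z|^\kappa)$ for $|\arg z|\le\vartheta$, for each $\vartheta<\vartheta_0$.

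Fix such a $\vartheta$. For large $|z|$, define a function of $\zeta=z^4$ by
$$\mathcal F(z^4)=\begin{cases}W(z),&|\arg z|<\vartheta,\\ a_0(z)\cdot b_0(z),&\vartheta<\arg z<\pi/2-\vartheta.\end{cases}$$
It is holomorphic in a neighbourhood of infinity cut along the two rays $\arg\zeta=\pm4\vartheta$, and $\mathcal F=O_*(|\zeta|^{\kappa/4})$. By (12), it satisfies $\mathcal F(\bar\zeta)=\overline{\mathcal F(\zeta)}$. By (16), its jumps across both rays are $O(|\zeta|^r)$ for every $r>(\kappa-\frac12)/4$. We take such an $r$ in $(-1,1)\setminus\{0\}$.

Since $\kappa<4$, Cauchy's formula applies to $\mathcal F(\zeta)/\zeta$ and gives
$$\mathcal F(\zeta)=\frac{\zeta}{2\pi i}\int_{\mathcal C}\frac{\jmath(\eta)}{\eta(\eta-\zeta)}\,d\eta,\qquad \jmath(\eta)=O(|\eta|^r).$$
Here $\mathcal C$ consists of a fixed circle and the two rays.

Let $\zeta$ stay at a positive angular distance from these rays. If $r>0$, the formula gives $\mathcal F=O(|\zeta|^r)$. If $r<0$, the identity $\frac{\zeta}{\eta(\eta-\zeta)}=\frac1{\eta-\zeta}-\frac1\eta$ gives $\mathcal F=\Lambda+O(|\zeta|^r)$. The constant $\Lambda$ is the limit of $a_0\cdot b_0$ on the diagonal, so it is real and independent of $\vartheta$.

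Since $\vartheta$ is arbitrary, (16) shows that $a\cdot b=O_*(|z|^{\max(0,\kappa-1/2)})$ on rays. Applying (13) to $F=Y_+\cdot X\,z^{-N-1}$, we obtain
$$\frac12\int_{R_0}^\infty|X|^px^{-N-1}dx=\operatorname{Re}\int_{\Gamma_\vartheta}a\cdot b\;z^{-N-1}dz \tag{17}$$
for $N>\max(0,\kappa-\frac12)$. So $\kappa$ can be replaced by $\max(0,\kappa-\frac12)$. After finitely many repetitions we reach $(P_0)$.

Running the argument once more with $\kappa=0$ gives
$$a\cdot b=\Lambda+O_*(|z|^{-1/2})\ \text{ on rays},\qquad W=\Lambda+O_*(|z|^{-1/2})\ \text{ for }|\arg z|\le\vartheta. \tag{18}$$
By (17), this has two consequences:
$$\lim_{N\downarrow0}N\int_{R_0}^\infty|X|^px^{-N-1}dx=2\Lambda,\qquad\text{and}\qquad\Lambda=0\ \Longrightarrow\ (P_{-1/2}). \tag{19}$$

**Step 3. Comparison with periodic solutions.** For $c\in\mathbb C^d$, put $X_c=ce^{-i\Theta}+\bar ce^{i\Theta}$.

*If $(P_0)$ holds, there are $c_\infty\in S$ and $\delta>0$ such that, on the real axis,*
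$$|X-X_{c_\infty}|+|X'-X'_{c_\infty}|=O(x^{-\delta}). \tag{20}$$

On the real axis, $J(X_c)$ is a Hölder continuous periodic function of $\Theta$ with mean zero. Let
$$Y_{c,+}=c^*e^{i\Theta}+\cdots$$
be the part of its Fourier series with positive frequencies. By Privalov's theorem and homogeneity, $Y_{c,+}$ is continuous and $O(|c|^{p-1})$ in the closed upper half-plane. Moreover,
$$Y_{c,+}e^{-i\Theta}=c^*+O(|c|^{p-1}e^{-\sigma\operatorname{Im}z}).$$
If $c\in S$, replacing $\Theta$ by $-\Theta$ changes $X_c$ into $QX_c$. Since $J$ commutes with $Q$, it follows that $c^*\in S$.

Put $F_c=(Y_+-Y_{c,+})\cdot(X-X_c)$ and $\Psi(\xi)=|\xi|^{(p-2)/2}\xi$. The standard monotonicity inequality for $J$ gives, on the real axis,
$$2\operatorname{Re}F_c=\big(J(X)-J(X_c)\big)\cdot(X-X_c)\ge C_p^{-1}|\Psi(X)-\Psi(X_c)|^2. \tag{21}$$
Fix $\vartheta\in(0,\vartheta_0)$. By Step 1 with $\kappa=0$, for every $\varepsilon>0$ we have
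$$|F_c|\le C(1+|c|)^p|z|^\varepsilon\quad\text{on }\Gamma_\vartheta, \tag{22}$$
and, on the straight part of $\Gamma_\vartheta$,
$$F_c=(b_0-c^*)\cdot(a_0-c)+O\big((1+|c|)^p|z|^{-1/2+\varepsilon}\big). \tag{23}$$
We make two choices of $c$.

*The first choice fixes the phase.* For large $R$, take $c=c_R:=a_0(Re^{i\pi/4})$. Then $c_R\in S$ and $|c_R|=O_*(1)$. Apply (13) to $F_cP_R$, where
$$P_R(z)=\frac{R^2z}{z^4+R^4}.$$
The arc contributes $O_*(R^{-2})$, and the error term in (23) contributes $O_*(R^{-1/2})$.

The remaining integrand $(b_0-c^*)\cdot(a_0-c)P_R$ is holomorphic in the quadrant, because $a_0-c$ cancels the pole at $Re^{i\pi/4}$. We may therefore move the ray of integration to the diagonal, at a cost $O_*(R^{-2})$. There $(b_0-c^*)\cdot(a_0-c)$ is real by (12), while
$$P_R\,dz=\frac{iR^2r\,dr}{R^4-r^4}$$
is purely imaginary. So this term does not contribute to the real part. By (21),
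$$\int_R^{4R}|\Psi(X)-\Psi(X_{c_R})|^2dx=O_*(R^{1/2}). \tag{24}$$

*The second choice gives pointwise information.* For large real $x_0$, let $c=c(x_0)$ be determined by $X_c(x_0)=X(x_0)$ and $X_c'(x_0)=X'(x_0)$. Then $F_c/(z-x_0)^2$ has no singularity at $x_0$, and (13) applies to it. On $\Gamma_\vartheta$ we have $|z-x_0|\ge(|z|+x_0)/C$. By (21) and (22),
$$\int_{R_0}^\infty\frac{|\Psi(X)-\Psi(X_{c(x_0)})|^2}{(x-x_0)^2}\,dx\le C(1+|c(x_0)|)^p\,x_0^{-1+\varepsilon}. \tag{25}$$

To combine the two estimates, let $\operatorname{dist}(c,c')$ be the quadratic mean of $|\Psi(X_c)-\Psi(X_{c'})|$ over a period. This is a metric, and $\operatorname{dist}(c,0)$ is comparable to $|c|^{p/2}$. Since $\Psi^{-1}$ is locally Hölder continuous,
$$|c-c'|\le C\operatorname{dist}(c,c')^{\min(1,2/p)}\quad\text{on bounded sets}.$$

For $R\le R'\le2R$, apply (24) with $R$ and with $R'$ on the interval $[2R,4R]$. This gives $\operatorname{dist}(c_R,c_{R'})=O_*(R^{-1/4})$. Summing over dyadic scales, we find that $c_R$ converges at a power rate to some $c_\infty\in S$.

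Next, average (24), with $R=x_0$, and (25) over the interval $[x_0,x_0+x_0^{3/4}]$. We get
$$\operatorname{dist}(c(x_0),c_{x_0})\le C(1+|c(x_0)|)^{p/2}x_0^{-1/8+\varepsilon}.$$
It follows first that $c(x_0)$ is bounded, and then that $c(x_0)=c_\infty+O(x_0^{-\delta})$. By the definition of $c(x_0)$, this is (20).

**Step 4. Proof of (i) and (iii).** Write $c_{\infty,j}=\frac12K_je^{i\pi(\alpha_1-\alpha_j)}$ with $K_j$ real. Then $X_{c_\infty}(x)=w_{m,K}(\sigma x)$. By (19) and (20),
$$2\Lambda=\frac1{2\pi}\int_0^{2\pi}|w_{m,K}|^pdx. \tag{26}$$
Since $u(T-t)=t^{k/q}J(X(1/t))$ and $J$ is locally Hölder continuous, (20) gives (8) after decreasing $\delta$. At this stage $K$ may be zero.

Start with $m=0$, where $(P_2)$ holds, so that Steps 2 and 3 apply. If $K\ne0$, we are in case (a). If $K=0$, then $\Lambda=0$, and $(P_{-1/2})$ holds by (19). Passing from $m$ to $m+1$ multiplies $|X|^p$ by $x^4$. So $(P_{7/2})$ holds for $m+1$, and Steps 2 and 3 apply again.

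Either this process stops, which gives (a), or (8) holds with $K=0$ for every $m$, which gives (b). The two cases clearly exclude each other. Statement (iii) follows from the $C^1$ estimate (20), because $u_j(T-t)$ has the sign of $X_j(1/t)$.

It remains to exclude (b) for $q=2$. In that case $\phi(1/z)e^{i\sigma z}$ is $O(|z|^{-N})$ for every $N$, on the real axis and, by Step 1, on rays. The Phragmén–Lindelöf principle and Cauchy's estimates on unit discs show that all derivatives of $\phi$ tend to zero as $t\downarrow0$. In particular, they belong to $E$.

Take $\psi=\phi^{(2n)}$ in (6), where now $f=\phi$, and integrate by parts $n$ times. Since $|\phi_{j,l}\mu_{j,l}|\le Ce^{-\lambda_{j,l}T/2}$ and $\phi$ is analytic at $T$, we obtain
$$\|\phi^{(n)}\|_{L^2(0,T)}^2\le C^{n+1}(2n)!.$$
Taylor's formula at $0$ then shows that $\phi$ vanishes near $0$. This contradicts $\phi\neq0$.

**Step 5. Proof of (ii).** Let $m=0$. By (26), it is enough to prove
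$$V'(T)=-\frac{\pi\sigma}{2}\Lambda. \tag{27}$$
Fix a small $t_0>0$. Use (6) with $\psi=\phi'(\cdot+\tau)$, and note that $f\cdot\phi'=\frac1p(|\phi|^p)'$ on $[t_0,T]$. Together with (7), this gives
$$\lim_{\tau\downarrow0}\int_0^{t_0}f(t)\cdot\phi'(t+\tau)\,dt=V'(T)+\frac1p|\phi(t_0)|^p. \tag{28}$$
As in (13), the integral equals $2\operatorname{Re}\int f_+(t)\cdot\phi'(t+\tau)\,dt$. The new path is the segment from $0$ to $t_0e^{-i\vartheta}$, followed by the circular arc to $t_0$.

*The segment.* Let $t=re^{-i\vartheta}$. We claim that, uniformly for small $r$ and $\tau$,
$$f_+(t)\cdot\phi'(t+\tau)=\frac{i\sigma\Lambda}{t}\,e^{i\sigma\tau/t^2}+O(r^{-2/3}). \tag{29}$$
Put $z=1/t$ and $z'=1/(t+\tau)$, and let $\eta>0$ be a small constant.

If $r\ge\eta\tau$, then $|z'|$ is comparable to $|z|$ and $\arg z'$ stays in a compact subset of $(0,\vartheta_0)$. By Step 1,
$$f_+(t)\cdot\phi'(t+\tau)=i\sigma z^{-1/q}z'^{\,2-1/p}\,e^{i\sigma(z-z')}\;b(z)\cdot\big(a(z')+O_*(r)\big). \tag{30}$$

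Suppose first that $\tau\le r^{5/3}$. Then
$$z'/z=1+O(r^{2/3}),\qquad z-z'=\tau/t^2+O(r^{1/3}),\qquad a(z')-a(z)=O_*(r^{2/3}).$$
So (29) follows from (30), (18) and $|e^{i\sigma\tau/t^2}|\le1$.

Suppose next that $\tau\ge r^{5/3}$. The main term in (29) is then bounded, because $\tau/r^2\ge r^{-1/3}$. We check that the left side is bounded too.

- If $r\ge\eta\tau$, this follows from (30), since
$$\operatorname{Im}(z-z')=r\sin\vartheta\,\big(r^{-2}-|t+\tau|^{-2}\big)\ge \tau/(Cr^{2})\ge r^{-1/3}/C.$$
- If $r\le\eta\tau$, we have $|f_+(t)|\le Ce^{-\sigma\sin\vartheta/r}$ and $|\phi'(t+\tau)|\le Ce^{C/\tau}\le Ce^{C\eta/r}$. The product is bounded when $\eta$ is small.

This proves (29). The substitution $w=\sigma\tau/r^2$ gives
$$\lim_{\tau\downarrow0}\operatorname{Im}\int_0^{t_0}e^{i\sigma\tau e^{2i\vartheta}/r^2}\frac{dr}r=\frac12\int_0^\infty e^{-w\sin2\vartheta}\sin(w\cos2\vartheta)\frac{dw}w=\frac\pi4-\vartheta .$$
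Hence the segment contributes $-2\sigma\Lambda(\frac\pi4-\vartheta)+O(t_0^{1/3})$ to (28).

*The arc.* Here we may let $\tau\to0$ directly. The definition of $W$ gives
$$f_+\cdot d\phi=\frac1p\,d(f_+\cdot\phi)-i\sigma W\,\frac{dz}z .$$
At $t_0e^{-i\vartheta}$ we have $f_+\cdot\phi=a\cdot b/z=O(t_0)$. At $t_0$ we have $2\operatorname{Re}(f_+\cdot\phi)=|\phi(t_0)|^p$. Along the arc, $\int dz/z=-i\vartheta$. By (18), the arc contributes
$$\frac1p|\phi(t_0)|^p-2\sigma\Lambda\vartheta+o(1)\qquad(t_0\to0).$$
Adding the two contributions in (28) and letting $t_0\to0$ proves (27), and hence (9). ∎

### 5.2 Proof of the proposition

Since $V$ is $C^1$ and strictly decreasing, the zero set of $V'$ is closed and has empty interior.

Let $\lambda_*$ be the smallest $\lambda_{j,n}$ with $y^0_{j,n}\neq0$, and write $\|\phi\|=\|\phi\|_{L^p(0,T)}$. By (6), $\ell_T(\phi)=\|\phi\|^p$. So (7) gives
$$-V'(T)\ge\lambda_*\|\phi\|^p+\sum_{\lambda_{j,n}>\lambda_*}(\lambda_{j,n}-\lambda_*)\,\phi_{j,n}\mu_{j,n}(T).$$
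If $y^0$ is an eigenvector, the sum vanishes, and $V'(T)<0$ for all $T$.

In general, (5) with $\tau=1$ shows that the sum is $o(e^{-\lambda_*T})\|\phi\|$ as $T\to\infty$. On the other hand, (4) and Hölder's inequality give
$$\|\phi\|^{p-1}=\|u\|_{L^q}\ge e^{-\lambda_*T}/C.$$
Therefore $V'(T)<0$ for all large $T$. ∎

## 6 The heat equation with Dirichlet boundary control

We consider $y_t=\Delta y+c^2y$ in $\Omega$, with $y^0\in L^2(\Omega)\setminus\{0\}$ and with $c^2$ below the first Dirichlet eigenvalue. In the basis of eigenfunctions, the coefficients $\beta_{j,n}$ are normal derivatives of size comparable to $n$. So (H2) holds in the three cases below.

**1. One end of an interval.** For $\Omega=(0,L)$ we have $d=1$ and $\alpha_1=0$. This gives the formulas of the abstract and of the introduction. They remain valid if $c^2$ is replaced by any bounded real potential for which the eigenvalues $\lambda_n$ are positive, since (H1) still holds.

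**2. Both ends of an interval.** The example of [10] has $\Omega=(0,1)$, $c=1$, $U=L^2(\partial\Omega)=\mathbb R^2$ and $q=6$. Splitting into even and odd parts about $x=\frac12$ gives (3) with $L=\frac12$ and $(\alpha_1,\alpha_2)=(\frac12,0)$. Outside the exceptional set of Proposition 1,
$$(u_{\rm even},u_{\rm odd})(T-t)=t^{1/6}\Big[J\Big(K_1\cos\Big(\frac1{8t}+\frac\pi6\Big),\,K_2\sin\Big(\frac1{8t}+\frac\pi6\Big)\Big)+O(t^\delta)\Big].$$
If $K_1K_2\ne0$, the control spirals into the origin of $\mathbb R^2$.

**3. A ball.** Let $\Omega\subset\mathbb R^D$ be a ball of radius $L$, and let $U=L^2(\partial\Omega)$. Suppose that $y^0$ involves only finitely many orthonormal spherical harmonics, of degrees $l_1,\dots,l_d$.

Projecting a null control onto their span gives a null control of no larger norm, so the problem reduces to (3). McMahon's expansion of the zeros of Bessel functions gives (H1) with
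$$\alpha_j=\frac{3-D}4-\frac{l_j}2.$$
Hence (H3) holds, and Theorem 1 applies.

The Dirichlet control operator has degree of unboundedness $\frac34+\varepsilon$, which leads to the restriction $q>4$ in [10]. By Remark 4.1, in the three cases above the optimal control is bounded for every $q\in(1,\infty)$. The optimal trajectory is therefore continuous in $L^2(\Omega)$ up to time $T$, even when $q\le4$.

## Appendix: proof of Lemma 3

We fix $j$ and omit it from the notation. A hat denotes the Laplace transform.

**The Blaschke product.** Let $\mathcal B(s)=\prod_n\frac{\lambda_n-s}{\lambda_n+s}=\Pi(-s)/\Pi(s)$, where $\Pi(s)=\prod_n(1+s/\lambda_n)$. For the model sequence $\lambda^0_n=\pi^2(n-\alpha)^2/L^2$, the product $\Pi$ equals
$$\frac{\Gamma(1-\alpha)^2}{\Gamma(1-\alpha+iw)\,\Gamma(1-\alpha-iw)},\qquad w=\frac{L\sqrt s}{\pi}.$$
For $|\arg s|\le\pi-\varepsilon$, assumption (H1) gives
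$$\prod_n\frac{\lambda_n+s}{\lambda_n^0+s}=1+O\Big(\sum_n\frac1{n^2+|s|}\Big)=1+O(|s|^{-1/2}).$$
By Stirling's formula, $\Pi(s)=Cs^{\alpha-1/2}e^{L\sqrt s}(1+O(|s|^{-1/2}))$ in this sector. Consequently, for $\varepsilon\le\pm\arg s\le\pi-\varepsilon$,
$$\mathcal B(s)=\exp\big(\pm i\pi(\tfrac12-\alpha)-L(1\pm i)\sqrt s\,\big)\big(1+O(|s|^{-1/2})\big). \tag{31}$$
For fixed $|s|$, the modulus of each factor of $\mathcal B$ increases with $|\arg s|$. So for every $\varepsilon>0$ and $\operatorname{Re}s\ge0$,
$$|\mathcal B(s)|\le C_\varepsilon\exp\big(-L(\operatorname{Re}\sqrt s-|\operatorname{Im}\sqrt s|)+\varepsilon|s|^{1/2}\big). \tag{32}$$

**The adjoint state.** Suppose first that $\phi$ is a finite sum. Then $g(s)=\mathcal B(s)\hat\phi(-s)$ is bounded and holomorphic for $\operatorname{Re}s>0$. Since $|\mathcal B|=1$ on the imaginary axis, $|g|\le\|\phi\|_{L^1(0,\infty)}$. The residue theorem gives
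$$\phi(t)=\frac1{2\pi i}\int e^{ts}\hat\phi(s)\,ds,\qquad \hat\phi(s)=\mathcal B(s)g(-s)\ \text{ for }\operatorname{Re}s<0. \tag{33}$$
The contour comes in to $0$ along a ray with $\arg s\in(-\pi,-\pi/2]$ and goes out along a ray with $\arg s\in(\pi/2,\pi)$. We require $\operatorname{Re}(ts)<0$ on both rays.

By density, the bound on $g$ and formula (33) extend to every element of $E$. Taking $\arg s=\pm3\pi/4$ and using (31), we get $|\phi(t)|\le Ce^{C/|t|}$ for $|t|\le T$, $|\arg t|\le\pi/8$.

Now let $t=1/z$, with $\vartheta=\arg z\in(0,\vartheta_0)$. As incoming ray we take the negative imaginary axis. Its contribution is $O(|z|)$, which is exponentially small compared with $e^{-i\sigma z}$.

As outgoing ray we take $s=i\sigma z^2x^2$, $x>0$. On it,
$$ts-L(1+i)\sqrt s=-i\sigma z+i\sigma z(x-1)^2,\qquad \operatorname{Re}(iz)=-|z|\sin\vartheta<0 .$$
Outside $[\frac12,2]$ the Gaussian factor is exponentially small. Inside, Cauchy's estimates give
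$$x\,g(-i\sigma z^2x^2)=g(-i\sigma z^2)+O(|x-1|\,|z|^{2\rho}).$$
Using (31), we obtain
$$\phi(1/z)=\frac{\sigma z^2}{\pi}\,e^{i\pi(\frac12-\alpha)-i\sigma z}\sqrt{\frac{\pi}{-i\sigma z}}\;\big[g(-i\sigma z^2)+O(|z|^{2\rho-1/2})\big],$$
which is (10).

**The control.** By Lemma 1, there is a bounded function supported in $[T/2,T]$ with the moments (4). Subtract it from $f$ and call the difference $v$. Then $v=f$ on $(0,T/2)$, and $\hat v$ is entire, bounded for $\operatorname{Re}s\ge0$, and zero at each $\lambda_n$. Hence $h=\hat v/\mathcal B$ is bounded and holomorphic in the right half-plane.

For $\operatorname{Im}t<0$, define
$$f_+(t)=\frac1{2\pi i}\int_{-i\infty}^{\sigma/(2t^2)}e^{ts}\hat v(s)\,ds=\frac1{2\pi i}\int_0^T\frac{v(t')}{t-t'}\,dt'+\frac1{2\pi i}\int_0^{\sigma/(2t^2)}e^{ts}\hat v(s)\,ds .$$
The last term is holomorphic for $t\neq0$, purely imaginary for real $t$, and $O(e^{C|z|})$ on $\Sigma$.

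By the bound on $\phi$, the function $f$ is Hölder continuous on $[|t|/2,2|t|]$ with norm $O(e^{C/|t|})$. The Plemelj–Privalov theorem, applied to the Cauchy integral, now proves (i).

To prove (11), substitute $s=\frac\sigma2z^2\xi^2$, so that
$$ts-L(1-i)\sqrt s=i\sigma z+\frac{\sigma z}2(\xi-1+i)^2. \tag{34}$$
We deform the path as follows. It comes from infinity to $\xi=1-i$ along the half-line $1-i+re^{-i(\pi+3\vartheta)/4}$, $r>0$. It then follows the segment from $1-i$ to $1$.

Along this path, $-\frac\pi2+\frac\vartheta2\le\arg s\le2\vartheta$, so $\hat v=\mathcal Bh$ with $h$ bounded. The deformation is allowed because $e^{ts}$ decays in the sector that is swept out. On both pieces,
$$\operatorname{Re}\big(z(\xi-1+i)^2\big)\le-|z|\sin(\vartheta/2)\,|\xi-1+i|^2 .$$

Consider first the part $\xi=1-ix$, $0\le x\le\frac12$, where we use (32). For $\vartheta=0$ and $\varepsilon=0$, the exponent in the resulting bound for $e^{ts}\mathcal B(s)$ would be
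$$-\tfrac12\sigma|z|(1-x)^2\le-\sigma|z|/8.$$
If $\vartheta_0$ and $\varepsilon$ are small enough, it is therefore at most $-\sigma|z|/10$, and this part is exponentially small compared with $e^{i\sigma z}$.

On the rest of the path, (31) applies with the lower sign. We freeze the factor $\xi h(s)$ at the saddle point $\xi=1-i$, where $s=-i\sigma z^2$, and estimate the error as before. The Gaussian integral coming from (34) equals $i\sqrt{2\pi/(\sigma z)}$. Thus
$$f_+(1/z)=\frac{\sigma z^2(1-i)}{2\pi}\,e^{-i\pi(\frac12-\alpha)+i\sigma z}\sqrt{\frac{2\pi}{\sigma z}}\;\big[h(-i\sigma z^2)+O(|z|^{2\rho-1/2})\big],$$
which is (11). ∎

## 7 Conclusion

Under (H1)–(H3), we have found the envelope, frequency and phase of the minimal $L^q$ null control near the final time, and related its amplitude to the derivative of the cost. This holds for every $1<q<\infty$ and every $T$ with $V'(T)\ne0$. For $q=2$, the profile (8) holds at all times $T$, for some $m\ge0$.

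Two questions remain open. For $q\ne2$, we have not excluded that the control vanishes to infinite order at an exceptional time. We also do not know the terminal profile when infinitely many boundary modes are active, as for a general initial state in a ball or in another domain.
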